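\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\Pow}{Pow}
\DeclareMathOperator{\supp}{Supp}
\DeclareMathOperator{\diam}{diam}
\newcommand{\R}{\mathbb R}
\newcommand{\Ranexp}{\mathbb R_{\mathrm{an,exp}}}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\title{On a short proof of the sequential convergence\\ of Lloyd's algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lloyd's algorithm approximates a probability measure by $N$ points, which it moves repeatedly to the barycenters of their cells. Portales, Cazelles and Pauwels proved that the iterates converge when the target has a compactly supported, globally subanalytic density, both for (i) \emph{optimal quantization} and for (ii) \emph{uniform quantization}. We give one short proof of both theorems under the same hypotheses. Each iterate is compared with a point of least gradient norm on the same level set. These points lie on a piecewise monotone curve, and a one-line recursion then makes the gradients summable. We keep the classical theorem on subanalytic integrals, but need no Kurdyka--\L{}ojasiewicz inequality, no convergence theorem for descent methods and no earlier result on Lloyd's iterations. As a by-product, the length of the trajectory after the first step is bounded independently of the initialization.
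\end{abstract}

\section{Introduction}

To quantize a probability measure $\mu$ on $\R^d$ is to replace it by a nearby measure carried by $N$ points $Y=(y_1,\ldots,y_N)$. We measure the error with the $2$-Wasserstein distance $W_2$. In optimal quantization the weights range over the unit simplex $\Delta_N$, and the problem is to minimize
\begin{equation}\label{eq:G}
G_N(Y)=\min_{\pi\in\Delta_N}\ \frac12W_2^2\Big(\mu,\sum_{i=1}^N\pi_i\delta_{y_i}\Big).
\end{equation}
In uniform quantization all weights are equal, and the problem is to minimize
\begin{equation}\label{eq:F}
F_N(Y)=\frac12W_2^2\Big(\mu,\frac1N\sum_{i=1}^N\delta_{y_i}\Big).
\end{equation}
Neither function is convex in general, and their critical points need not be isolated. It is therefore not obvious that a descent method settles on a single point.

\paragraph{Lloyd-type algorithms.}
Lloyd's method \cite{Lloyd} attaches a cell to each point and moves the point to the barycenter of that cell. One takes Voronoi cells for \eqref{eq:G} and power cells of equal mass for \eqref{eq:F}. Both versions are gradient methods \cite{DFG,MSS}, and their accumulation points are critical \cite{DEJ,EJR,PY,MSS}.

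Convergence of the whole sequence, for globally subanalytic densities, is due to Portales, Cazelles and Pauwels \cite{PCP}, and we know of no other proof. They show that $G_N$ and $F_N$ are definable in an o-minimal structure. Kurdyka's theorem \cite{Kurdyka} then provides a Kurdyka--\L{}ojasiewicz (KL) inequality, and the convergence theorem of \cite{AMA} is adapted to an open domain. Its hypotheses are checked separately for the two algorithms, using the gradient formulas of \cite{DFG,MSS}, the nondegeneracy theorem of \cite{EJR} and the estimates of \cite{DEJ,MSS}.

\paragraph{Gradient sequences and rigidity of the losses.}
We treat the two algorithms together, through three elementary observations.
\begin{enumerate}
\itemsep0em
\item The gradient norms $a_n$ along the iterates satisfy $a_n\le\frac12a_{n+1}+2d_n$, where the $d_n$ are increments of a bounded, piecewise monotone curve (Lemma~\ref{lem:comparison}). This replaces the KL inequality and the convergence theory built on it.
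\item Freezing the cells bounds the loss above by a quadratic function. This gives both the descent inequality and the inequality behind the recursion (Lemma~\ref{lem:step}).
\item A cell of substantial mass cannot have its barycenter close to one of its faces. This prevents collisions and vanishing cells in both algorithms (Lemma~\ref{lem:separation}).
\end{enumerate}
One deep ingredient is shared with \cite{PCP} and is not reproved here: parameterized integrals of globally subanalytic functions are definable in the o-minimal structure $\Ranexp$ \cite{CLR,CM,DM}. We apply it once, to the same integral as \cite{PCP}; see also \cite{BLP} for an earlier use in optimization. The simplification concerns the passage from this general fact about integrals to the convergence of the iterates, which we prove in full.

The curve in the first observation is the \emph{talweg}. It underlies Kurdyka's proof of his inequality \cite{Kurdyka}, and its length is known to control continuous trajectories \cite{DK,BDLM,DD,NonOsc}. Discrete sequences are usually handled through a desingularizing function \cite{AMA,BST}, and Josz \cite{Josz} obtains uniform length bounds in this way. Our contribution is a direct discrete comparison with the talweg, in which the curve is never differentiated. The final summation is borrowed from the KL literature \cite{BST}. The semiconcavity in the second observation is well known \cite{MSS,GGZ}. The third observation is used for uniform quantization in \cite{MSS}, and the nondegeneracy of optimal quantization is proved in \cite{EJR,PY}.

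\paragraph{Organization of the paper and notations.}
Section~\ref{sec:main} defines the algorithms and states the results, which are proved in Section~\ref{sec:convergence}. The facts we need from o-minimal geometry, and the definability of the losses, are collected in Section~\ref{sec:rigidity}. All norms are Euclidean. We write $K$ for the convex hull of $\supp\mu$, and $U\subset(\R^d)^N$ for the open set of configurations whose $N$ points are pairwise distinct.

\section{Main results}\label{sec:main}

\subsection{The target measure and its cells}

\begin{assumption}\label{ass:mu}
The probability measure $\mu$ has compact support and admits a globally subanalytic density $f$ with respect to Lebesgue measure.
\end{assumption}

Globally subanalytic functions are defined in Section~\ref{sec:omin}. The density may vanish, be discontinuous or be unbounded. For $Y\in(\R^d)^N$ and $w\in\R^N$, set
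\begin{align}
\Phi(Y,w)&=\frac12\int\min_{i}\big(\|x-y_i\|^2-w_i\big)f(x)\,dx+\frac1{2N}\sum_{i=1}^Nw_i,\label{eq:Phi}\\
\Pow_i(Y,w)&=\big\{x\in\R^d:\ \|x-y_i\|^2-w_i\le\|x-y_j\|^2-w_j\ \text{ for all }j\big\}.\nonumber
\end{align}
Let $Y\in U$ and $i\ne j$. The cells $i$ and $j$ lie on opposite sides of the hyperplane $H_{ij}$ on which $\|x-y_i\|^2-w_i=\|x-y_j\|^2-w_j$. Hyperplanes are $\mu$-negligible, so the cells partition $\R^d$ up to a null set. If all cells have positive mass, the barycenters of cells $i$ and $j$ lie strictly on opposite sides of $H_{ij}$. The barycenters then form a point of $K^N\cap U$.

\subsection{Optimal quantization}

Sending each $x$ to a nearest point $y_i$ shows that $G_N=\Phi(\cdot,0)$. Suppose that the support is convex, so that $K=\supp\mu$. For $Y\in K^N\cap U$, the Voronoi cell $\Pow_i(Y,0)$ contains a ball centered at $y_i$ and thus has positive mass. Let $T_N(Y)\in K^N\cap U$ be the list of the $\mu$-barycenters of these cells.

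\begin{thm}[{\cite[Theorem 2.3]{PCP}}]\label{th:optimal}
Let $\mu$ satisfy Assumption~\ref{ass:mu} and have convex support. For every $Y_0\in(\supp\mu)^N\cap U$, the sequence $Y_{n+1}=T_N(Y_n)$ converges to a critical point of $G_N$ in $U$.
\end{thm}

\subsection{Uniform quantization}

The definition of the second algorithm rests on Kantorovich duality (\cite[Chapter 5]{Villani}, \cite[Section 2]{MSS}): for $Y\in U$,
\begin{equation}\label{eq:dual}
F_N(Y)=\max_{w\in\R^N}\Phi(Y,w),
\end{equation}
and $\mu(\Pow_i(Y,w))=1/N$ for every $i$ and every maximizer $w$. Let $B_N(Y)\in K^N\cap U$ be the list of the $\mu$-barycenters of these cells. It does not depend on the maximizer, as the gradient formula of Lemma~\ref{lem:step} will confirm.

\begin{thm}[{\cite[Theorem 2.5]{PCP}}]\label{th:uniform}
Let $\mu$ satisfy Assumption~\ref{ass:mu}. For every $Y_0\in U$, the sequence $Y_{n+1}=B_N(Y_n)$ converges to a critical point of $F_N$ in $U$.
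\end{thm}

\subsection{Length of the trajectories}

The proof also gives the following complement.

\begin{prop}\label{prop:length}
In both theorems, $\sum_{n\ge1}\|Y_{n+1}-Y_n\|$ is bounded by a constant which depends only on $\mu$ and $N$.
\end{prop}

\section{Convergence of the iterates}\label{sec:convergence}

\subsection{Comparison with the talweg}

The following lemma is independent of quantization. Definability refers to any fixed o-minimal structure.

\begin{lem}\label{lem:comparison}
Let $E$ be a definable $\mathcal C^1$ function on an open subset of $\R^p$, and let $X$ be a compact definable subset of its domain. Assume that
\begin{equation}\label{eq:upper}
E(Z)\le E(Y)+\langle\nabla E(Y),Z-Y\rangle+\tfrac12\|Z-Y\|^2
\end{equation}
for all $Y,Z\in X$. Then there is a constant $V$ such that every sequence $(Y_n)_{n\ge0}$ in $X$ with
\begin{equation}\label{eq:descent}
E(Y_{n+1})\le E(Y_n)-\tfrac12\|\nabla E(Y_n)\|^2\qquad\text{for all }n
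\end{equation}
satisfies $\sum_n\|\nabla E(Y_n)\|\le4V$.
\end{lem}

\begin{proof}
For $r\in E(X)$, let $\gamma(r)$ be the lexicographically smallest minimizer of $\|\nabla E\|$ on the compact set $X\cap\{E=r\}$. This description is a first-order formula, so $\gamma$ is definable. Its coordinates are bounded, and they are piecewise monotone by Theorem~\ref{th:monotone}. Hence $\gamma$ has finite total variation $V$.

Put $Z_n=\gamma(E(Y_n))$, $d_n=\|Z_{n+1}-Z_n\|$ and $a_n=\|\nabla E(Y_n)\|$. By \eqref{eq:descent}, the values $E(Y_n)$ are nonincreasing, so $\sum_nd_n\le V$. They are also bounded, so $a_n\to0$. By construction, $E(Z_n)=E(Y_n)$ and $\|\nabla E(Z_n)\|\le a_n$. Using \eqref{eq:descent}, and then \eqref{eq:upper} with $Y=Z_{n+1}$ and $Z=Z_n$, we get
\[
a_n^2\ \le\ 2\big(E(Z_n)-E(Z_{n+1})\big)\ \le\ 2a_{n+1}d_n+d_n^2\ \le\ \big(\tfrac12a_{n+1}+2d_n\big)^2 .
\]
Thus $a_n\le\frac12a_{n+1}+2d_n$. Summing over $n<M$ gives $\sum_{n<M}a_n\le a_M+4V$, and we let $M\to\infty$.
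\end{proof}

\subsection{Lloyd's step for the two losses}\label{sec:step}

From now on, $(E,\mathcal W)$ stands for $(G_N,\{0\})$ in the \emph{optimal case}, where the support is convex, and for $(F_N,\R^N)$ in the \emph{uniform case}. In both cases,
\begin{equation}\label{eq:E}
E(Y)=\max_{w\in\mathcal W}\Phi(Y,w)\qquad\text{for }Y\in U.
\end{equation}
Given $Y\in U$, choose a maximizer $w$ and write
\[
C_i=\Pow_i(Y,w),\qquad m_i=\mu(C_i),\qquad g_i=\int_{C_i}(y_i-x)\,d\mu(x).
\]
When $m_i>0$, the barycenter of $C_i$ is $c_i=y_i-g_i/m_i$. Lloyd's step is $Y\mapsto(c_1,\ldots,c_N)$.

\begin{lem}\label{lem:step}
The function $E$ is $\mathcal C^1$ on $U$, with $\nabla E(Y)=(g_1,\ldots,g_N)$. It satisfies \eqref{eq:upper} for all $Y,Z\in U$, and Lloyd's iterates satisfy \eqref{eq:descent}.
\end{lem}

\begin{proof}
Fix $Y\in U$ and its cells. Sending each $C_i$ to $z_i$ is an admissible transport in \eqref{eq:G} with $\pi_i=m_i$, or in \eqref{eq:F} when all $m_i=1/N$. Its cost at $Z=Y$ is $2\Phi(Y,w)=2E(Y)$, because $\sum_i(1/N-m_i)w_i=0$ in both cases. Together with \eqref{eq:E}, this gives for $Z\in U$
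\begin{equation}\label{eq:sandwich}
\Phi(Z,w)\le E(Z)\le\frac12\sum_i\int_{C_i}\|x-z_i\|^2d\mu
=E(Y)+\sum_i\Big(\langle g_i,z_i-y_i\rangle+\frac{m_i}2\|z_i-y_i\|^2\Big),
\end{equation}
with equality throughout at $Z=Y$.

For almost every $x$, a single index attains the minimum in \eqref{eq:Phi} at $(Y,w)$. That minimum is also Lipschitz near $Y$, uniformly in $x\in K$. By dominated convergence, $\Phi(\cdot,w)$ is differentiable at $Y$ with gradient $g=(g_1,\ldots,g_N)$. The right-hand side of \eqref{eq:sandwich} has the same gradient at $Y$, and hence so has $E$.

Since $m_i\le1$, \eqref{eq:sandwich} implies \eqref{eq:upper}. With $z_i=c_i$, the last sum in \eqref{eq:sandwich} equals $-\sum_i\|g_i\|^2/(2m_i)\le-\|g\|^2/2$, which gives \eqref{eq:descent}. Finally, $\nabla E$ is locally bounded. If $Y^n\to Y\in U$ and $\nabla E(Y^n)\to v$, then \eqref{eq:upper} passes to the limit with $v$ in place of $\nabla E(Y)$, and this forces $v=\nabla E(Y)$. So $\nabla E$ is continuous.
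\end{proof}

\begin{lem}\label{lem:separation}
There is $\delta>0$ such that every $Y\in K^N\cap U$ with $\|\nabla E(Y)\|\le\delta$ satisfies $m_i\ge\delta$ and $\|y_i-y_j\|\ge\delta$ for all $i$ and all $j\ne i$.
\end{lem}

\begin{proof}
Otherwise, by compactness, there are $Y^n\in K^N\cap U$ with $\nabla E(Y^n)\to0$, $Y^n\to\bar Y\in K^N$ and $m_i^n\to\bar m_i$, such that two points of $\bar Y$ coincide or some $\bar m_i$ vanishes. The next two claims together rule this out.

\emph{Every point $z$ of $\bar Y$ equals $\bar y_k$ for some $k$ with $\bar m_k>0$.} In the uniform case, all $\bar m_k$ equal $1/N$. In the optimal case, a small ball around $z$ is covered, for large $n$, by the Voronoi cells $C_k^n$ with $\bar y_k=z$. This ball has positive mass because $z\in K=\supp\mu$.

\emph{If $\bar m_k>0$, then $\bar y_l\ne\bar y_k$ for all $l\ne k$.} Suppose that $\bar y_l=\bar y_k=z$. Then $c_k^n=y_k^n-g_k^n/m_k^n\to z$. Moreover, the hyperplane $H_{kl}^n$ contains a point $p_n$ tending to $z$. In the optimal case, take the midpoint of $y_k^n$ and $y_l^n$. In the uniform case, $c_l^n\to z$ as well, and we take the point where $H_{kl}^n$ meets the segment $[c_k^n,c_l^n]$.

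Let $e_n$ be the unit normal to $H_{kl}^n$ pointing towards $C_k^n$. We may assume that $e_n\to e$. Since $K$ is bounded,
\[
\int_{C_k^n}|\langle x-z,e\rangle|\,d\mu=\int_{C_k^n}\langle x-p_n,e_n\rangle\,d\mu+o(1)=m_k^n\langle c_k^n-p_n,e_n\rangle+o(1)\longrightarrow0.
\]
By Markov's inequality, $\bar m_k\le\mu\{x:|\langle x-z,e\rangle|\le t\}$ for every $t>0$. Letting $t\to0$, we find a hyperplane of positive mass, which is impossible.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorems~\ref{th:optimal} and~\ref{th:uniform}]
Take $\delta$ from Lemma~\ref{lem:separation}, let $R=\max_{x\in K}\|x\|$, and consider the compact semi-algebraic set
\[
X=\big\{Y:\ \|y_i\|\le R\text{ for all }i,\quad\|y_i-y_j\|\ge\delta\text{ for all }i\ne j\big\}\subset U.
\]
By Lemma~\ref{lem:step} and Lemma~\ref{lem:definable} below, Lemma~\ref{lem:comparison} applies to $E$ and $X$. The iterates lie in $K^N\cap U$ for $n\ge1$, and $\nabla E(Y_n)\to0$ by \eqref{eq:descent}, since $E\ge0$. For large $n$, Lemma~\ref{lem:separation} and the identity $c_i-y_i=-g_i/m_i$ therefore give
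\begin{equation}\label{eq:steplength}
Y_n\in X\qquad\text{and}\qquad\|Y_{n+1}-Y_n\|\le\|\nabla E(Y_n)\|/\delta.
\end{equation}
These bounds are summable by Lemma~\ref{lem:comparison}. Hence $Y_n$ converges to a point of $X$, where $\nabla E$ vanishes by continuity.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:length}]
Let $D=\diam K$. Since $E(Y_1)\le D^2/2$, \eqref{eq:descent} shows that $\|\nabla E(Y_n)\|>\delta$ for at most $D^2/\delta^2$ indices $n\ge1$. Each of these steps has length at most $\sqrt ND$. The remaining iterates satisfy \eqref{eq:steplength}. Taken in order, they still satisfy \eqref{eq:descent}, because $E(Y_n)$ is nonincreasing. The total length is thus at most $\sqrt ND^3/\delta^2+4V/\delta$.
\end{proof}

\section{Rigidity of the quantization losses}\label{sec:rigidity}

\subsection{O-minimal structures}\label{sec:omin}

A \emph{structure} is a family of subsets of the spaces $\R^p$, $p\ge1$, which contains the semi-algebraic sets and is closed under finite unions, complements, products and coordinate projections. Its members, and the maps whose graphs are members, are called \emph{definable}. Any set described by a first-order formula over definable sets is again definable. In particular, the gradient of a definable $\mathcal C^1$ function is definable. The structure is \emph{o-minimal} if every definable subset of $\R$ is a finite union of points and intervals.

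\begin{thm}[{Monotonicity theorem, \cite[Chapter 3, (1.2)]{vdD}}]\label{th:monotone}
If a real function of one variable is definable in an o-minimal structure, then its domain splits into finitely many points and intervals on each of which the function is monotone.
\end{thm}

\emph{Globally subanalytic} means definable in the smallest structure which contains, for all $p$, the restriction to $[-1,1]^p$ of every function analytic near that cube. Adjoining the graph of the exponential generates the structure $\Ranexp$, which is o-minimal \cite{DM}.

\begin{thm}[{\cite{CLR}; see also \cite[Theorem 1.3]{CM}}]\label{th:integral}
Let $h\colon\R^q\times\R^d\to\R$ be globally subanalytic, with $h(u,\cdot)$ integrable for every $u$. Then $u\mapsto\int h(u,x)\,dx$ is a polynomial in globally subanalytic functions and logarithms of positive globally subanalytic functions. In particular, it is definable in $\Ranexp$.
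\end{thm}

\subsection{Definability of the two functionals}

The next argument is that of \cite[Section 4.2]{PCP}. We need it only on $U$, so coinciding points require no treatment.

\begin{lem}\label{lem:definable}
Under Assumption~\ref{ass:mu}, the restriction of $E$ to $U$ is definable in $\Ranexp$.
\end{lem}

\begin{proof}
The integrand in \eqref{eq:Phi} is the product of $f$ and a semi-algebraic function, so it is globally subanalytic in $(Y,w,x)$. It is integrable in $x$ because $\mu$ has compact support. By Theorem~\ref{th:integral}, $\Phi$ is definable. By \eqref{eq:E}, the graph of $E$ over $U$ is the set of $(Y,t)\in U\times\R$ such that $\Phi(Y,w)\le t$ for all $w\in\mathcal W$, with equality for some $w\in\mathcal W$. This is a first-order formula.
\end{proof}

\section{Conclusion}

Both of Lloyd's algorithms converge for the same reason: their gradient norms add up to at most four times the variation of the talweg. Subanalyticity enters only in Lemma~\ref{lem:definable}, and serves only to make this variation finite. The proof therefore covers every compactly supported, absolutely continuous target whose loss is definable in some o-minimal structure, with convex support in the optimal case. It gives no rate for the distance to the limit, and it does not say whether the limit is a local minimizer.

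\begin{thebibliography}{99}
\small

\bibitem{AMA}
P.-A. Absil, R. Mahony, and B. Andrews.
Convergence of the iterates of descent methods for analytic cost functions.
\emph{SIAM J. Optim.}, 16(2):531--547, 2005.

\bibitem{BDLM}
J. Bolte, A. Daniilidis, O. Ley, and L. Mazet.
Characterizations of \L{}ojasiewicz inequalities: subgradient flows, talweg, convexity.
\emph{Trans. Amer. Math. Soc.}, 362(6):3319--3363, 2010.

\bibitem{BLP}
J. Bolte, T. Le, and E. Pauwels.
Subgradient sampling for nonsmooth nonconvex minimization.
\emph{SIAM J. Optim.}, 33(4):2542--2569, 2023.

\bibitem{BST}
J. Bolte, S. Sabach, and M. Teboulle.
Proximal alternating linearized minimization for nonconvex and nonsmooth problems.
\emph{Math. Program.}, 146:459--494, 2014.

\bibitem{CM}
R. Cluckers and D. J. Miller.
Stability under integration of sums of products of real globally subanalytic functions and their logarithms.
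\emph{Duke Math. J.}, 156(2):311--348, 2011.

\bibitem{CLR}
G. Comte, J.-M. Lion, and J.-P. Rolin.
Nature log-analytique du volume des sous-analytiques.
\emph{Illinois J. Math.}, 44(4):884--888, 2000.

\bibitem{DK}
D. D'Acunto and K. Kurdyka.
Bounds for gradient trajectories and geodesic diameter of real algebraic sets.
\emph{Bull. London Math. Soc.}, 38(6):951--965, 2006.

\bibitem{DD}
A. Daniilidis and D. Drusvyatskiy.
Sweeping by a tame process.
arXiv:1412.8581, 2014.

\bibitem{vdD}
L. van den Dries.
\emph{Tame Topology and O-minimal Structures}.
Cambridge University Press, 1998.

\bibitem{DM}
L. van den Dries and C. Miller.
On the real exponential field with restricted analytic functions.
\emph{Israel J. Math.}, 85:19--56, 1994.

\bibitem{DEJ}
Q. Du, M. Emelianenko, and L. Ju.
Convergence of the Lloyd algorithm for computing centroidal Voronoi tessellations.
\emph{SIAM J. Numer. Anal.}, 44(1):102--119, 2006.

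\bibitem{DFG}
Q. Du, V. Faber, and M. Gunzburger.
Centroidal Voronoi tessellations: applications and algorithms.
\emph{SIAM Rev.}, 41(4):637--676, 1999.

\bibitem{EJR}
M. Emelianenko, L. Ju, and A. Rand.
Nondegeneracy and weak global convergence of the Lloyd algorithm in $\R^d$.
\emph{SIAM J. Numer. Anal.}, 46(3):1423--1441, 2008.

\bibitem{GGZ}
R. Gu, G. Guo, and K. S. Zhang.
Semi-discrete quadratic Wasserstein energy and state-dependent Langevin exploration.
arXiv:2609.03405, 2026.

\bibitem{Josz}
C. Josz.
Global convergence of the gradient method for functions definable in o-minimal structures.
arXiv:2303.03534, 2023.

\bibitem{Kurdyka}
K. Kurdyka.
On gradients of functions definable in o-minimal structures.
\emph{Ann. Inst. Fourier}, 48(3):769--783, 1998.

\bibitem{Lloyd}
S. Lloyd.
Least squares quantization in PCM.
\emph{IEEE Trans. Inform. Theory}, 28(2):129--137, 1982.

\bibitem{MSS}
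Q. M\'erigot, F. Santambrogio, and C. Sarrazin.
Non-asymptotic convergence bounds for Wasserstein approximation using point clouds.
\emph{Advances in Neural Information Processing Systems}, 34:12810--12821, 2021.

\bibitem{NonOsc}
Non-oscillation of gradient trajectories for definable potentials.
Preprint, arXiv:2612.33902, 2026.

\bibitem{PY}
G. Pag\`es and J. Yu.
Pointwise convergence of the Lloyd algorithm in higher dimension.
\emph{SIAM J. Control Optim.}, 54(5):2354--2382, 2016.

\bibitem{PCP}
L. Portales, E. Cazelles, and E. Pauwels.
On the sequential convergence of Lloyd's algorithms.
arXiv:2405.20744, 2024.

\bibitem{Villani}
C. Villani.
\emph{Optimal Transport: Old and New}.
Springer, 2008.

\end{thebibliography}

\end{document}
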